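# Sharp complexity of stochastic three-term conjugate gradient methods with variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**
Stochastic conjugate gradient methods choose their direction and step size after seeing the mini-batch, so their updates are biased even when the gradient estimator is not. We determine what this bias costs for the SAGA estimator. Let $m$ be the number of samples and $\kappa$ the condition number in the Polyak–Łojasiewicz inequality. Over all directions with the sufficient descent and trust region properties, the worst-case number of gradients per digit of accuracy, after the best tuning, is $\Theta(m+\sqrt m\,\kappa)$ for convex losses and $\Theta(m+m^{2/3}\kappa)$ for non-convex losses. This holds for every positive permitted angle to the negative estimator. The three-term recursion can do better than these properties certify. With convex losses, small coefficients and a narrow step interval, it keeps the $\Theta(m+\kappa)$ cost of SAGA, however the coefficients and steps depend on the samples. A wide step interval brings back the factor $\sqrt m$, already in one dimension.

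**Keywords** Empirical risk minimization · Stochastic conjugate gradient · SAGA · Biased updates · Lower bounds

## 1 Introduction

Fitting a model to $m$ samples usually leads to the problem

$$\min_{\omega\in\mathbb R^n}F(\omega)=\frac1m\sum_{i=1}^mF_i(\omega), \tag{1.1}$$

where $F_i$ is the loss on sample $i$. Suppose the losses are convex and $L$-smooth, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. Full gradient descent needs on the order of $m\kappa$ sample gradients per digit of accuracy. The variance reduction methods SAG (Schmidt et al. 2017), SVRG (Johnson and Zhang 2013) and SAGA (Defazio et al. 2014) lower this to $m+\kappa$. For non-convex losses under the Polyak–Łojasiewicz (PL) condition, Reddi et al. (2016) obtained $m+m^{2/3}\kappa$.

Several methods feed such an estimator into a conjugate gradient recursion, among them CGVR (Jin et al. 2018), SCGA (Kou and Yang 2022) and SATCG (Ouyang et al. 2024). They compute their coefficients and step sizes from the samples that produced the estimator. The mean update is then no longer a multiple of the gradient, and the usual proof of the $m+\kappa$ bound fails.

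### 1.1 Conjugate gradient method

The three-term directions of Zhang et al. (2007) satisfy $g^Tp=-\|g\|^2$, where $g$ is the gradient and $p$ the direction. This is the sufficient descent property. Ouyang et al. (2024) damp the coefficients so that the trust region property $\|p\|\le M\|g\|$ also holds. With exact gradients and suitable steps, these two properties give the rate of gradient descent up to a constant factor. In SATCG they hold with the SAGA estimator in place of $g$. This raises our question.

*Do the two properties give the rate of SAGA up to a constant factor? If not, does the three-term recursion itself?*

Earlier analyses do not decide this. Jin et al. (2018) assume that the norm of the estimator contracts at every iteration, and Kou et al. (2023) make an assumption of the same kind. Lapucci and Pucci (2024) treat general directions related to a stochastic gradient, under interpolation and a covariance condition. Schmidt et al. (2017) and Driggs et al. (2022) analyze biased estimators whose weights are fixed in advance. Zhu et al. (2026) avoid unbiasedness by treating stored gradients as delayed gradients, and obtain a cost of order $m\kappa$ up to logarithms.

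## 2 Inspiration and algorithm

Let $C_s$ be a mini-batch of size $b$, and let $\phi_{i,s}$ be the point at which the stored gradient of $F_i$ was computed. The SAGA estimator is

$$G_s=\frac1b\sum_{i\in C_s}\big(\nabla F_i(\omega_s)-\nabla F_i(\phi_{i,s})\big)+\bar G_s,\qquad \bar G_s=\frac1m\sum_{i=1}^m\nabla F_i(\phi_{i,s}). \tag{2.1}$$

With $Y_s=G_s-G_{s-1}$, a three-term direction has the form

$$P_0=-G_0,\qquad P_s=-G_s+B_sP_{s-1}-O_sY_s. \tag{2.2}$$

Our main example is

$$\begin{gathered}B_s=\frac{G_s^TY_s}{D_s},\qquad O_s=\frac{G_s^TP_{s-1}}{D_s},\\ D_s=\mu_1\|Y_s\|\|P_{s-1}\|+\mu_2\|Y_s\|\|G_s\|+\mu_3\|G_{s-1}\|^2,\end{gathered} \tag{2.3}$$

where $\mu_1,\mu_2,\mu_3>0$, and $B_s=O_s=0$ if $D_s=0$. The SATCG direction is the case $\mu_3=1$.

The line search of SATCG asks for $G_s^TP_s+\sigma_1\|P_s\|^2\le-\sigma_2\|G_s\|^2$ with $\sigma_1+\sigma_2>1$. For $\sigma_1\ge0$ this forces $G_s=0$, because sufficient descent makes the left side at least $(\sigma_1-1)\|G_s\|^2$. We therefore keep only the requirement that the steps lie in a fixed interval, which the analyses of CGVR and SATCG both use.

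**Algorithm 1**

1. Choose $\omega_0$, $b\in\{1,\dots,m\}$, $\alpha>0$ and $\rho\ge1$. Set $\phi_{i,0}=\omega_0$ for all $i$. For $s=0,1,\dots$, repeat lines 2–5.
2. Draw a uniform $b$-element set $C_s\subseteq\{1,\dots,m\}$, independently of the past, and compute (2.1).
3. Choose $P_s$ and $\alpha_s\in[\alpha,\rho\alpha]$. Both may depend on the problem and on $C_0,\dots,C_s$.
4. Set $\omega_{s+1}=\omega_s+\alpha_sP_s$.
5. Set $\phi_{i,s+1}=\omega_s$ for $i\in C_s$, and $\phi_{i,s+1}=\phi_{i,s}$ otherwise.

For a class of problems and of rules for line 3, put

$$\varrho(b,\alpha)=\sup\ \limsup_{s\to\infty}\big(E[F(\omega_s)]-\min F\big)^{1/s},\qquad \mathcal N=\inf_{b,\alpha}\frac{b}{\log(1/\varrho(b,\alpha))}. \tag{2.4}$$

The supremum is over the class, and the quotient is $\infty$ if $\varrho\ge1$. The *cost* $\mathcal N$ is the asymptotic number of sample gradients needed to reduce the error by a factor $e$, under the best tuning.

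Section 3 proves the upper bounds. Section 4 proves matching lower bounds on two quadratic models and compares the classes.

### 2.1 Contribution

◇ We find the exact order of the cost under sufficient descent and the trust region property. For convex losses it exceeds that of SAGA by a factor of up to $\sqrt m$. Steps of order $1/L$ are safe for the whole class exactly when $b$ is at least of order $\sqrt m$, the batch size listed in the experiments on CGVR and SATCG.

◇ We prove that (2.2) has cost $\Theta(m+\kappa)$ for convex losses when its coefficients are below an absolute constant and the step interval is narrow. This covers (2.3) with a constant step and $\mu_1,\mu_2,\mu_3\ge31$. To our knowledge, it is the first such bound that allows arbitrary sample dependence of a size independent of $m$ and $\kappa$.

◇ We show that the width of the step interval changes the order of the cost. For $P_s=-G_s$ and $\kappa\ge2m$, the cost is $\Theta(\kappa)$ if $\rho\le11/9$ and $\Theta(\sqrt m\,\kappa)$ if $\rho\ge100$.

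## 3 Features and convergence of the algorithm

**Assumption 3.1** Each $\nabla F_i$ is $L$-Lipschitz, and the set $S_*$ of minimizers of $F$ is non-empty. We normalize $\min F=0$.

**Assumption 3.2** The PL condition $\|\nabla F(\omega)\|^2\ge2\mu F(\omega)$ holds for some $\mu>0$. We write $\kappa=L/\mu$.

The next assumption is made only where stated.

**Assumption 3.3** Each $F_i$ is convex.

Assumption 3.1 gives $\|\nabla F\|^2\le2LF$. With Assumption 3.2 it also gives $F(\omega)\ge\frac\mu2\operatorname{dist}(\omega,S_*)^2$ (Karimi et al. 2016, Theorem 2 and its proof).

Put $q=b/m$ and $f_s=F(\omega_s)$. Let $E_s$ be the expectation given $C_0,\dots,C_{s-1}$. A quantity with index $s$ is *predictable* if these batches determine it. Note that $E_sG_s=\nabla F(\omega_s)$.

**Theorem 3.1** *The direction (2.2)–(2.3) satisfies*

$$G_s^TP_s=-\|G_s\|^2,\qquad\|P_s\|\le M\|G_s\| \tag{3.1}$$

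*with $M=1+2/\mu_1$. Moreover, $|B_s|\le1/\mu_2$ and $|O_s|\le1/\min\{\mu_1,\mu_3\}$.*

*Proof* Property (3.1) follows as in Ouyang et al. (2024): the vector $B_sP_{s-1}-O_sY_s$ is orthogonal to $G_s$ and has norm at most $2\|G_s\|/\mu_1$. The Cauchy–Schwarz inequality bounds $B_s$. To bound $O_s$, write $G_s^TP_{s-1}=Y_s^TP_{s-1}-\|G_{s-1}\|^2$. ∎

We regard the table as a family of tangent planes. Let $\ell_{i,s}$ and $T_{i,s}$ be the affine functions tangent to $F_i$ at $\phi_{i,s}$ and at $\omega_s$. Put

$$\Delta_{i,s}=F_i-\ell_{i,s},\qquad \Gamma_{i,s}=F_i-T_{i,s}.$$

Dropping the index $i$ denotes the average over $i$. Thus $\nabla\ell_s=\bar G_s$. Let $d_s=\Delta_s(\omega_s)$. Under Assumption 3.3, all $\Delta_{i,s}$ and $\Gamma_{i,s}$ are non-negative.

**Lemma 3.1** *Under Assumption 3.1,*

$$\bar G_{s+1}=(1-q)\bar G_s+qG_s,\qquad F-E_s\ell_{s+1}=(1-q)\Delta_s+q\Gamma_s. \tag{3.2}$$

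*The variance $E_s\|G_s-\nabla F(\omega_s)\|^2$ is at most $L^2U_s/b$, where $U_s=\frac1m\sum_i\|\omega_s-\phi_{i,s}\|^2$. Under Assumption 3.3 it is also at most $2Ld_s/b$.*

*Proof* The identities follow from line 5, since each index is drawn with probability $q$. The variance of a mean sampled without replacement is at most $\frac1{bm}\sum_i\|\nabla F_i(\omega_s)-\nabla F_i(\phi_{i,s})\|^2$. Each summand is at most $L^2\|\omega_s-\phi_{i,s}\|^2$. For convex $F_i$ it is also at most $2L\Delta_{i,s}(\omega_s)$ (Nesterov 2004, Theorem 2.1.5). ∎

Put $\nu=2$ if Assumption 3.3 is made, and $\nu=3/2$ otherwise.

**Theorem 3.2** *Let Assumptions 3.1 and 3.2 hold, and let the directions satisfy (3.1) for some $M\ge1$. Put $\theta=\rho M$. If $\alpha L\le\min\{1,b^\nu/m\}/(64\theta^3)$, then*

$$E[f_s]\le2m\big(1-\tfrac14\min\{q,\alpha\mu\}\big)^sf_0.$$

*Proof* By (3.1),

$$\alpha_s\nabla F(\omega_s)^TP_s\le-\alpha\|G_s\|^2+\alpha\theta\|G_s-\nabla F(\omega_s)\|\|G_s\|.$$

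Let $\gamma_s=E_s\|G_s\|^2$, so that $\gamma_s\ge2\mu f_s$. Smoothness, Young's inequality and $\alpha L\theta^2\le\frac12$ give

$$E_sf_{s+1}\le f_s-\tfrac\alpha2\gamma_s+\alpha\theta^2E_s\|G_s-\nabla F(\omega_s)\|^2. \tag{3.3}$$

*Convex losses.* We have $d_{s+1}-f_{s+1}=-\ell_{s+1}(\omega_s)-\alpha_s\bar G_{s+1}^TP_s$. Hence (3.2) yields

$$E_s[d_{s+1}-f_{s+1}]\le(1-q)d_s-f_s+\alpha\theta(\|\bar G_s\|^2+\gamma_s)$$

and $E_s\|\bar G_{s+1}\|^2\le(1-q)\|\bar G_s\|^2+q\gamma_s$. Define

$$\Psi_s=f_s+\frac{d_s-f_s}{16\theta}+\frac{\alpha}{8q}\|\bar G_s\|^2.$$

The step size condition gives $2\alpha\theta^2L/b\le q/(32\theta)$. By (3.3) and Lemma 3.1,

$$E_s\Psi_{s+1}-\Psi_s\le-\frac{5\alpha}{16}\gamma_s-\frac{q}{32\theta}d_s-\frac\alpha{16}\|\bar G_s\|^2\le-\tfrac12\min\{q,\alpha\mu\}\Psi_s.$$

The claim follows from $\Psi_s\ge\frac{15}{16}f_s$ and $\Psi_0\le(1+m/256)f_0$.

*General losses.* Here we follow the argument of Reddi et al. (2016). Young's inequality gives $E_sU_{s+1}\le(1-q/2)U_s+3\alpha^2\theta^2\gamma_s/q$. Take $\Psi_s=f_s+4\alpha\theta^2L^2U_s/(bq)$, so that $\Psi_0=f_0$. Since $12\alpha^2\theta^4L^2\le bq^2/4$, we obtain

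$$E_s\Psi_{s+1}-\Psi_s\le-\frac\alpha4\gamma_s-\frac{\alpha\theta^2L^2}{b}U_s\le-\tfrac14\min\{q,\alpha\mu\}\Psi_s.\qquad∎$$

For the rest of this section, Assumptions 3.1–3.3 hold and the direction has the form (2.2). The coefficients are arbitrary functions of $C_0,\dots,C_s$, subject to

$$|B_s|,|O_s|\le\delta<1,\qquad\frac{2\rho}{1+\rho}\cdot\frac{1+2\delta}{1-\delta}\le\frac{11}{10}. \tag{3.4}$$

Admissible pairs $(\rho,\delta)$ include $(1,\frac1{31})$, $(\frac{11}{10},\frac1{61})$ and $(\frac{11}9,0)$. Put $a=(1+\rho)\alpha/2$ and assume $aL\le1$. Set $B_0=O_0=0$, $P_{-1}=G_{-1}=0$, and

$$N_s=\|P_{s-1}\|+\|G_{s-1}\|,\qquad\sigma_s=a\big(N_s^2+E_s\|G_s\|^2\big).$$

From (2.2), $N_{s+1}\le\delta N_s+(2+\delta)\|G_s\|$. As $\delta\le1/31$,

$$N_{s+1}^2\le\tfrac12N_s^2+18\|G_s\|^2. \tag{3.5}$$

The letter $K$ denotes absolute constants. We write $x\preceq y$ for $x\le y+K\sigma_s$.

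The first step shows that, up to a small shift of the iterate, the recursion only reweights the samples. The shift is a random version of the auxiliary sequence used for the heavy-ball method by Ghadimi et al. (2015).

**Lemma 3.2** *There are predictable points $z_s$ and predictable weights $w_{i,s},\bar w_s\in[0.9,1.1]$ such that the affine function*

$$A_s=\frac1m\sum_iw_{i,s}(T_{i,s}-\ell_{i,s})+\bar w_s\ell_s$$

*satisfies*

$$E_s[z_{s+1}-z_s]=-a\nabla A_s,\qquad\|z_s-\omega_s\|\le aN_s,\qquad E_s\|z_{s+1}-z_s\|^2\le Ka\sigma_s.$$

*Proof* Define

$$\lambda_s=\sum_{j\ge s}\frac{\alpha_j}{a}B_{s+1}\cdots B_j,\qquad W_s=(1+O_s)\lambda_s-O_{s+1}\lambda_{s+1},$$

where an empty product is $1$. These variables depend on future batches, but they are bounded. With $\Lambda=2\rho/((1+\rho)(1-\delta))$ we have $|\lambda_s-1|\le\Lambda-1$. Therefore $|W_s-1|\le\Lambda(1+2\delta)-1\le0.1$.

Let

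$$R_s=\lambda_s(B_sP_{s-1}+O_sG_{s-1})=\lambda_s\big(P_s+(1+O_s)G_s\big).$$

Use the first expression for $R_{s+1}$ and the second for $R_s$. Since $\lambda_s=\alpha_s/a+B_{s+1}\lambda_{s+1}$, we get

$$\omega_{s+1}+aR_{s+1}=\omega_s+aR_s-aW_sG_s.$$

Put $z_s=\omega_s+aE_sR_s$, $\bar w_s=E_sW_s$ and $w_{i,s}=E_s[W_s\mid i\in C_s]$. By (2.1), $E_s[W_sG_s]=\nabla A_s$, which proves the first claim. The second follows from $\|R_s\|\le N_s$. The third follows from $\|z_{s+1}-z_s\|\le a(3N_{s+1}+N_s)$ and (3.5). ∎

By definition,

$$\bar w_sF-A_s=\frac1m\sum_i\big[w_{i,s}\Gamma_{i,s}+(\bar w_s-w_{i,s})\Delta_{i,s}\big].$$

Since $F\ge0$ and $\Gamma_{i,s}(\omega_s)=0$, this gives

$$1.1F-A_s\ge0.9\Gamma_s-0.2\Delta_s\ \text{ on }\mathbb R^n,\qquad-A_s(\omega_s)\le0.2d_s-0.9f_s. \tag{3.6}$$

The bias term $0.2d_s$ is the main difficulty, because unlike the variance it carries no factor $aL$. We control it by an average of the functions $A_s$. Averaging affine models is familiar from estimate sequences (Nesterov 2004). Here a single $A_s$ need not lie below $1.1F$, but a corrected average does, with a margin that dominates the gap of the table.

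**Lemma 3.3** *Let $r=3q/4$, and define predictable affine functions by*

$$H_0=\tfrac23\ell_0,\qquad H_{s+1}=(1-r)H_s+rA_s+\tfrac23(\ell_{s+1}-E_s\ell_{s+1}).$$

*On every sample path,*

$$1.1F-H_s\ge\tfrac23\Delta_s\quad\text{on }\mathbb R^n. \tag{3.7}$$

*Proof* The case $s=0$ holds because $F\ge0$. If (3.7) holds at time $s$, then (3.2) and (3.6) give

$$\begin{aligned}1.1F-H_{s+1}-\tfrac23\Delta_{s+1}&=(1-r)(1.1F-H_s)+r(1.1F-A_s)-\tfrac23\big[(1-q)\Delta_s+q\Gamma_s\big]\\&\ge\big[\tfrac23(q-r)-0.2r\big]\Delta_s+\big[0.9r-\tfrac23q\big]\Gamma_s\\&=\tfrac q{60}\Delta_s+\tfrac q{120}\Gamma_s\ge0.\qquad∎\end{aligned}$$

We also average the iterates and their values:

$$u_{s+1}=(1-r)u_s+rz_s,\qquad\bar f_{s+1}=(1-r)\bar f_s+rF(z_s),$$

with $u_0=z_0=\omega_0$ and $\bar f_0=f_0$. Convexity gives $F(u_s)\le\bar f_s$. Put $v_s=z_s-u_s$ and $e_s=v_s+\frac ar\nabla H_s$, and define

$$V_s=\frac ra\|v_s\|^2,\qquad Z_s=\frac ra\|e_s\|^2,\qquad J_s=1.1\bar f_s-H_s(u_s),$$

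$$X_s=\min_{x\in S_*}\Big\{\frac r{2a}\|z_s-x\|^2-H_s(x)\Big\}.$$

By (3.7), $J_s\ge\frac23\Delta_s(u_s)\ge0$ and $H_s\le0$ on $S_*$. In particular $X_s\ge0$. For a predictable sequence $Q_s$, write $\mathcal DQ=(E_sQ_{s+1}-Q_s)/r$. In the rest of this section an omitted time index is $s$.

**Lemma 3.4** *The following inequalities hold:*

(a) $\mathcal D\bar f\preceq f-\bar f$ *and* $\mathcal DZ\preceq-Z$;

(b) $\mathcal DX\preceq0.2d-0.9f$;

(c) $\mathcal DV/(2-2r)\preceq-V+1.1\bar f+0.3J+0.2d-0.9f$;

(d) $\mathcal D(V/2+J)\preceq-J+0.2f+0.2d+\sqrt{VZ}$;

(e) $0\preceq-\frac23d+1.1(f-\bar f)+J+1.01V+Z+\sqrt{VZ}$.

*Proof* Lemma 3.2 and Jensen's inequality give $\|z-\omega\|^2\le a\sigma$, $a\|\nabla A\|^2\le K\sigma$ and $a\|\nabla F(\omega)\|^2\le\sigma$. With smoothness and (3.6), we obtain

$$F(z)\preceq f,\qquad-A(z)\preceq0.2d-0.9f,\qquad A(u)\le1.1\bar f+0.3J. \tag{3.8}$$

Since $\nabla H=\frac ra(e-v)$, we also have

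$$H(u)-H(z)\le V+\sqrt{VZ}. \tag{3.9}$$

(a) The first inequality follows from (3.8). For the second, $v_{s+1}=(1-r)v_s+z_{s+1}-z_s$ and (3.2) give

$$e_{s+1}=(1-r)e_s+(z_{s+1}-z_s+a\nabla A_s)+\tfrac89a\big(G_s-\nabla F(\omega_s)\big).$$

The last two terms have conditional mean zero and second moment at most $Ka\sigma$. Hence $\mathcal DZ\preceq-(2-r)Z\le-Z$.

(b) Let $x$ attain the minimum in $X_s$, and use the same point to bound $X_{s+1}$. By Lemma 3.2,

$$\mathcal DX\preceq[A(x)-A(z)]+[H(x)-A(x)]\le-A(z).$$

Now apply (3.8).

(c) Expanding $\|v_{s+1}\|^2$ gives

$$\mathcal DV\preceq-(2-r)V+2(1-r)\big(A(u)-A(z)\big). \tag{3.10}$$

Divide by $2-2r\ge\frac12$ and apply (3.8).

(d) Let $h_s=H_s(u_s)$. The point $u_{s+1}$ is known before $C_s$ is drawn, so $E_sh_{s+1}=(1-r)H_s(u_{s+1})+rA_s(u_{s+1})$. Both functions are affine, and therefore

$$\mathcal Dh=-h+A(z)+(1-r)\big[H(z)-H(u)+A(u)-A(z)\big].$$

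Subtract this from half of (3.10). The terms $A(u)-A(z)$ cancel, and (3.9) gives

$$\mathcal D(V/2-h)\preceq h-A(z)+\sqrt{VZ}.$$

Add $1.1\,\mathcal D\bar f$, and use (a) and (3.8).

(e) Evaluate (3.7) at $\omega$ and use (3.9):

$$\tfrac23d\le1.1(f-\bar f)+J+V+\sqrt{VZ}+\|\nabla H\|\|z-\omega\|.$$

The last term is at most $(\sqrt V+\sqrt Z)\sqrt\sigma\preceq0.01V+Z$. ∎

**Theorem 3.3** *There are absolute constants $c,K>0$ with the following property. Under Assumptions 3.1–3.3, let the direction have the form (2.2), let (3.4) hold, and let $\alpha L\le c$. Then, for every batch size,*

$$E[f_s]\le K\Big(m^2+\frac1{\alpha\mu}\Big)\big(1-c\min\{q,\alpha\mu\}\big)^sf_0.$$

*In particular, with $b=1$ and $\alpha=c/L$, relative accuracy $\varepsilon$ takes $\mathcal O((m+\kappa)\log(m\kappa/\varepsilon))$ sample gradients.*

*Proof* Let

$$\Phi'=0.7X+1.1\frac V{2-2r}+1.4\Big(\frac V2+J\Big)+0.2\bar f+38Z.$$

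Combine parts (a)–(d) of Lemma 3.4 with these weights, and add (e). The result is

$$\mathcal D\Phi'\preceq-0.04f-0.09\bar f-0.07J-\tfrac2{75}d-0.09V-37Z+2.4\sqrt{VZ}.$$

Put $\Sigma=f+\bar f+J+d+V+Z$. Since $2.4\sqrt{VZ}\le0.04V+36Z$, there is an absolute constant $K_1\ge1$ with $\mathcal D\Phi'\le-\Sigma/40+K_1\sigma$.

Let $\Phi=\Phi'+4K_1raN^2$. By (3.5),

$$\mathcal D\Phi\le-\Sigma/40-K_1aN^2+73K_1aE_s\|G_s\|^2.$$

Lemma 3.1 gives $E_s\|G_s\|^2\le2L(f+d)$. Choose $c$ so small that $146K_1aL\le1/80$. Then

$$\mathcal D\Phi\le-\Sigma/80-K_1aN^2. \tag{3.11}$$

It remains to compare $\Phi$ with the right side. Let $x$ be the projection of $u$ onto $S_*$. Then $\frac r{2a}\|z-x\|^2\le V+\frac ra\|u-x\|^2$, and

$$-H(x)=-H(u)+\frac ra(e-v)^T(u-x)\le J+\frac{V+Z}2+\frac ra\|u-x\|^2.$$

Since $\|u-x\|^2\le2\bar f/\mu$, it follows that

$$X\le J+2V+Z+\frac{4r}{a\mu}\bar f. \tag{3.12}$$

Thus $\Phi\le K\max\{1,r/(a\mu)\}(-\mathcal D\Phi)$, that is,

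$$E_s\Phi_{s+1}\le\big(1-\min\{r,a\mu\}/K\big)\Phi_s.$$

Because $\Phi_{s+1}\ge0$, (3.11) also gives $f_s\le80\Phi_s/r$. Finally, $V_0=N_0=0$, $J_0\le f_0$ and $Z_0\le f_0/r$. By (3.12), $\Phi_0\le K(1/r+r/(a\mu))f_0$. The theorem follows after decreasing $c$ if necessary. ∎

## 4 Lower bounds on two quadratic models

In both models the means of the iterates obey an exact linear recursion. We use the fact that $E\phi_{i,s}$ does not depend on $i$, because

$$E\phi_{i,s+1}=(1-q)E\phi_{i,s}+qE\omega_s. \tag{4.1}$$

### Test model 1: a small rotation

Let $m$ be even, and let $\epsilon_i=\pm1$ with $\sum_i\epsilon_i=0$. For $0<\lambda,\beta\le L/2$, define

$$F_i(\omega)=\tfrac12\omega^TQ_i\omega,\qquad Q_i=\begin{pmatrix}\lambda&\epsilon_i\beta\\\epsilon_i\beta&L/2\end{pmatrix},\qquad\omega_0=(1,0)^T.$$

Each $F_i$ is $L$-smooth, and $F$ is $\lambda$-strongly convex. If $\beta^2=\lambda L/2$, this is a least squares problem.

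**Theorem 4.1** *Let $M>1$, $t=\min\{1,\sqrt{M^2-1}\}$, $K_0=200/t^2$ and $\nu\in\{2,3/2\}$. Suppose $b\le m/2$ and $\alpha L\ge K_0b^\nu/m$. There are an instance of Test model 1 with $\lambda\ge L/(K_0b^{\nu-1})$ and directions satisfying (3.1) for which $E[f_s]$ is unbounded under the constant step $\alpha$. If $\nu=2$, the losses are convex.*

*Proof* Let $S=\sum_{i\in C_s}\epsilon_i$, $\chi=\operatorname{sign}S$ with $\operatorname{sign}0=0$, and $\eta=E|S|/b$. We have $ES^2=b(m-b)/(m-1)\ge b/2$. The mean of a convex function of a sum sampled without replacement is at most its mean with replacement (Hoeffding 1963, Theorem 4), so $ES^4\le3b^2$. Hölder's inequality gives $E|S|\ge(ES^2)^{3/2}(ES^4)^{-1/2}$. Hence $1/(5\sqrt b)\le\eta\le1$.

Take $\beta=t\eta L/4$ if $\nu=2$, and $\beta=L/2$ if $\nu=3/2$. In both cases take $\lambda=t\eta\beta/2$. Then $\lambda\ge L/(K_0b^{\nu-1})$, so $\alpha\lambda\ge q$. For $\nu=2$ we also have $\beta^2=\lambda L/2$. The direction

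$$P_s=-G_s+t\chi\,\big(G_s^{(2)},-G_s^{(1)}\big)^T$$

satisfies (3.1).

By symmetry, $E\chi=0$ and $E[\chi\mathbf 1_{i\in C_s}]=\epsilon_iq\eta$. Therefore

$$E_s[\chi G_s]=\frac\eta m\sum_i\epsilon_iQ_i(\omega_s-\phi_{i,s}).$$

Let $x_s$ and $y_s$ be the first coordinates of $E\omega_s$ and $E\phi_{i,s}$. Then $E[\chi G_s^{(2)}]=\eta\beta(x_s-y_s)$. With (4.1), this gives

$$\begin{pmatrix}x_{s+1}\\y_{s+1}\end{pmatrix}=\begin{pmatrix}1+\alpha\lambda&-2\alpha\lambda\\q&1-q\end{pmatrix}\begin{pmatrix}x_s\\y_s\end{pmatrix}.$$

The determinant is $1+\alpha\lambda-q+\alpha\lambda q>1$, so non-real eigenvalues have modulus above $1$. Real eigenvalues are positive because the trace is positive. They lie on the same side of $1$, because the characteristic polynomial equals $\alpha\lambda q>0$ there, and so both exceed $1$.

Thus $(x_s,y_s)$ is unbounded. Since $y_s$ is an average of earlier $x_j$, the sequence $x_s$ is unbounded. Finally, $E[f_s]\ge\lambda x_s^2/2$. ∎

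### Test model 2: a wide step interval

Let $q\le1/20$, $k=\lfloor m/(2b)\rfloor$ and $\omega_0=1$. On the real line, define

$$F_i(\omega)=\frac b{2\alpha k}\omega^2\quad(i\le k),\qquad F_i=0\quad(i>k).$$

Then $F(\omega)=q\omega^2/(2\alpha)$. In one dimension (3.1) forces $P_s=-G_s$. The next result therefore applies to (2.3) for all parameters, including the SATCG direction. Its mechanism is parametric resonance between the iterate and the table.

**Theorem 4.2** *Suppose $q\le1/20$ and $\alpha L\ge4b^2/m$. The losses in Test model 2 are convex and $L$-smooth, and there are steps $\alpha_s\in[\alpha,100\alpha]$ for which $E[f_s]$ is unbounded when $P_s=-G_s$.*

*Proof* Smoothness follows from $k\ge m/(4b)$. The probability $\pi_0$ that $C_s$ misses $\{1,\dots,k\}$ is at least $1-kq\ge\frac12$. On this event $G_s=\bar G_s$, and we take $\alpha_s=\alpha(1+\vartheta_s/\pi_0)$ with a deterministic $\vartheta_s\ge0$. Otherwise we take $\alpha_s=\alpha$. The means $x_s=E\omega_s$ and $y_s=E\phi_{i,s}$ satisfy

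$$x_{s+1}=(1-q)x_s-q\vartheta_sy_s,\qquad y_{s+1}=(1-q)y_s+qx_s.$$

Put $j=\lceil1/(4q)\rceil\ge5$, $\tau=\tan(\pi/(2j))$ and $\Omega=(1-q)\tau/q$. Since $\tan x\le1.04x$ on $[0,\pi/10]$, we have $\Omega<7$. Repeat periodically $4j$ steps with $\vartheta_s=0$, followed by $j$ steps with $\vartheta_s=\Omega^2$. All step sizes are below $100\alpha$.

Write $\psi=\Omega y$. Apart from the common factor $1-q$, a step of the first kind adds $\tau x$ to $\psi$. A step of the second kind multiplies $x+\mathrm i\psi$ by $1+\mathrm i\tau$, whose argument is $\pi/(2j)$. One period therefore acts as

$$(x,\psi)\mapsto\zeta\,(-\psi-4j\tau x,\ x),\qquad\zeta=(1-q)^{5j}(1+\tau^2)^{j/2}.$$

Here $4j\tau\ge2\pi$. Also $jq\le0.3$, so $\zeta\ge\exp(-1.5/0.95)>1/5$.

The first period sends $(1,\Omega)$ to a non-zero point with $|\psi|\le|x|$. Every later period preserves this inequality and multiplies $|x|$ by at least $(2\pi-1)/5>1$. The claim follows from $E[f_s]\ge qx_s^2/(2\alpha)$. ∎

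### Algorithm comparison

**Theorem 4.3** *Let $m$ be even and $\kappa\ge4$. Under Assumptions 3.1 and 3.2, the cost (2.4) has the following orders. In each row the steps range over all rules with values in $[\alpha,\rho\alpha]$. The implied constants depend only on $M$ and $\rho$, and are absolute in the last row.*

| Losses | Directions | Conditions | Cost $\mathcal N$ |
|---|---|---|---|
| General | All satisfying (3.1) | $M>1$, $\rho\ge1$ | $\Theta(m+m^{2/3}\kappa)$ |
| Convex | All satisfying (3.1) | $M>1$, $\rho\ge1$ | $\Theta(m+\sqrt m\,\kappa)$ |
| Convex | (2.2)–(2.3), or $P_s=-G_s$ | $\rho\ge100$, $\kappa\ge2m$ | $\Theta(\sqrt m\,\kappa)$ |
| Convex | (2.2) | (3.4) | $\Theta(m+\kappa)$ |

*Proof* The upper bounds follow from Theorems 3.1 and 3.2 with $b=\lceil m^{1/\nu}\rceil$, and from Theorem 3.3 with $b=1$. For the lower bounds, fix $(b,\alpha)$ with $\varrho<1$ and put $\mathcal C=b/\log(1/\varrho)$.

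*Bounds common to all rows.* Every class contains constant-step SAGA on $F_i=h\omega^2/2$, with $h\in\{\mu,L\}$ and $\omega_0=1$. There $E\omega_s=(1-\alpha h)^s$. Hence $\alpha L<2$, $\alpha\mu<\frac12$, and

$$\mathcal C\ge\frac b{4\alpha\mu}\ge\frac{b\kappa}8. \tag{4.2}$$

We also have $\mathcal C\ge m/4$. For $q>\frac12$ this follows from (4.2). For $q\le\frac12$, consider the event that $C_0,\dots,C_{s-1}$ all miss index $1$, which has probability $(1-q)^s$. On it, pick $i\in C_{s-1}$. Two batches $C_s$ that differ only by exchanging $1$ and $i$ give values of $\omega_{s+1}$ at distance $\alpha h|1-\omega_{s-1}|/b$. So either $|\omega_{s-1}|\ge\frac12$, or some batch gives $|\omega_{s+1}|\ge\alpha h/(4b)$. Thus $E[\omega_{s-1}^2+\omega_{s+1}^2]\ge c'(1-q)^s$ with $c'>0$ independent of $s$. This gives $\varrho\ge1-q$ and $\mathcal C\ge m/2$. The last row is now proved.

*Rows 1 and 2.* If $\kappa<K_0m^{1-1/\nu}$, the bound $\mathcal C\ge m/4$ suffices. If $b\ge m^{1/\nu}/2$, then (4.2) suffices. Otherwise the instance in Theorem 4.1 has $\lambda\ge\mu$ and belongs to the class. Hence $\alpha L<K_0b^\nu/m$, and (4.2) gives

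$$\mathcal C\ge\frac{m\kappa}{4K_0b^{\nu-1}}\ge\frac{m^{1/\nu}\kappa}{4K_0}.$$

*Row 3.* If $b\ge\sqrt m/20$, use (4.2). Otherwise $q\le1/20$, and Test model 2 has PL constant $q/\alpha\ge L/(2m)\ge\mu$. Theorem 4.2 forces $\alpha L<4b^2/m$. Then (4.2) gives $\mathcal C\ge m\kappa/(16b)\ge\sqrt m\,\kappa$. ∎

## 5 Conclusion

Sufficient descent and the trust region property preserve the order of the rate of gradient descent, but they do not preserve that of SAGA. For convex losses, no analysis based on them alone can improve on $m+\sqrt m\,\kappa$. A strongly damped three-term recursion with a narrow step interval avoids this loss, because it only reweights the samples and convexity absorbs reweighting by up to ten percent.

The rules in Section 4 are worst-case members of their classes, and we do not claim that a particular line search produces them. Two questions remain open. The step ratio at which the cost $m+\kappa$ is lost lies between $11/9$ and $100$, and we have not located it. For (2.3) with $\mu_3=1$, a constant step and convex losses, our results place the cost between $m+\kappa$ and $m+\sqrt m\,\kappa$.
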